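# Sharp convergence rates of potential induced random walk and teleportation on expander graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We improve the convergence theorem of Chow, Ye and Zhou for the potential induced random walk and its averaged teleportation kernel on finite connected graphs. Their rate decays like $e^{-2H}$, where $H$ is the oscillation of the potential divided by the temperature. We also use the largest change $\ell$ of the scaled potential across an edge, and a parameter $\kappa>0$ determined by the spectrum of the graph. For fixed $\ell,\kappa$ and bounded degrees, we obtain a rate independent of $H$ if $\ell<\kappa$, of order $H^{-2}$ if $\ell=\kappa$, and of order $e^{-2(1-\kappa/\ell)H}$ if $\ell>\kappa$. With teleportation the rate is also at least of order $e^{-H}$. In the worst case over potentials on large random regular graphs, the bound for the walk is optimal up to factors depending only on the degree, and the bound for a fixed number of teleportation nodes has the optimal exponent. Moreover, for every family of bounded degree expanders, we determine exactly the values of $\ell$ for which the walk has a uniform rate.

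**Keywords** Random walk · Random teleportation · Potential · Spectral gap · Poincaré inequality · Expander graphs · Ramanujan graphs

## 1 Introduction

In this paper, we study how fast a random walk guided by a potential reaches its steady state on a large graph. The walk was proposed by Chow, Ye and Zhou [6] for global optimization and node ranking. It moves to a node $y$ in the current neighborhood with probability proportional to $e^{-\phi(y)/\beta}$, where $\phi$ is the potential and $\beta$ is the temperature. Its teleportation variant can also jump to non-adjacent nodes. The main theorem of [6] gives exponential convergence at a rate that contains the factor $e^{-2H}$, where $H=(\max\phi-\min\phi)/\beta$. However, on a bounded degree graph with $N$ nodes, a single node can carry a fixed share of the stationary probability only if $H$ is at least of order $\log N$. The guaranteed rate is then polynomially small in $N$, however well the graph is connected.

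In the literature, estimates in terms of the oscillation go back to the perturbation principle of Holley and Stroock [10]. For Metropolis-type chains on a fixed graph, the exponential order of the rate as $\beta\to0$ is given by a critical barrier height [11], with prefactors that depend on the graph. Moves weighted by the potentials of neighbors are now widely used in informed samplers [17], for which dimension-free rates are known under unimodality conditions [5]. For diffusions, a spectral gap survives a sufficiently small Lipschitz perturbation of the potential [1]. In particular, Cattiaux and Guillin [4, Theorem 2.1] show, after optimization of their parameter, that a gap $g$ remains at least $(\sqrt g-L/2)^2$ under an $L$-Lipschitz perturbation with $L<2\sqrt g$.

The closest result on graphs that we know of is due to Olesker-Taylor, Sauerwald and Sylvester [16]. They consider a $d$-regular graph whose simple random walk has gap $g$, with edge weights whose ratio on adjacent edges is at most $\sigma$. They prove that the weighted walk has gap at least $10^{-8}d^{-16/g}$ if $\sigma\le1+g/32$. They also show that the gap can tend to zero as the diameter grows if $\sigma>d$ [16, Theorem 1.1 and Proposition 1.2]. These results do not locate the transition between the two behaviors.

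Our main purpose is to find how the rate depends jointly on the height $H$ and on the slope $\ell$, which is the largest change of $\phi/\beta$ across an edge. We write a positive upper bound for the second eigenvalue of the graph as $1/\cosh\kappa$. For $\ell<\kappa$ we obtain an explicit rate that is independent of $H$ and $N$. For arbitrary $\ell$ we replace the exponent $2H$ of [6] by $2(1-\kappa/\ell)_+H$, and with teleportation by the smaller of this number and $H$. No assumption is made on the local minima. On large random regular graphs, and in the worst case over potentials, these exponents are optimal for any fixed number of teleportation nodes. For the walk on these graphs with $\ell<\kappa$ and unrestricted height, even the constant is optimal.

We also locate the transition for every family of bounded degree expanders: the walk has a uniform rate exactly when $2\ell$ is smaller than a growth exponent of neighborhoods. This closes the interval left open in [16]. For instance, an infinite family of connected $d$-regular Ramanujan graphs with $d\ge3$ tolerates all weightings of ratio $\sigma$ if and only if $\sigma<d-1$.

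As in [4], we apply the Poincaré inequality of the unweighted space to a function multiplied by a weight. Such exponential weights are also the basis of Agmon estimates, see, e.g., [12]. What we add is an exact two-point inequality that replaces the chain rule, and a choice of weight that remains effective at and beyond the threshold.

Section 2 introduces the chains and the parameters. We prove the convergence rates in Sect. 3 and determine the critical temperature of expander families in Sect. 4. Section 5 gives the matching upper bounds, and Sect. 6 concludes.

## 2 Random walk and teleportation

### 2.1 Transition probability

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ nodes. Sums over $xy\in E$ count each edge once. The degree $d_x$ does not count $x$ itself, whereas the neighborhood $\mathcal N_x$ contains $x$. Let $d_*$ and $d^*$ be the smallest and largest degrees. We denote by $A$ the adjacency matrix, by $D$ the diagonal matrix of degrees, and by $\lambda$ the smallest positive eigenvalue of $D-A$.

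Given $\phi:V\to\mathbf R$ and $\beta>0$, set

$$u_x=\frac{\phi(x)-\min\phi}{\beta},\qquad w_x=e^{-u_x}\in(0,1],\qquad K(W)=\sum_{x\in W}w_x .$$

The potential has *slope at most $\ell$* if $|u_x-u_y|\le\ell$ for all $xy\in E$, and *height at most $H$* if $\max u\le H$. Let $n\ge0$ be the number of teleportation nodes, and put $r=n/N$ and $\theta=rK(V)$. The transition probability is

$$M(x,y)=\frac{(1_{\mathcal N_x}(y)+r)\,w_y}{K(\mathcal N_x)+\theta}.\tag{2.1}$$

We call this chain the walk if $n=0$ and the teleportation if $n\ge1$.

*Remark 2.1* The kernel (2.1) is [6, Eq. (2.8)], on which the analysis in [6] is based. For $n=0$ it is exactly Algorithm 1 there. For $n\ge1$ it is obtained from Algorithm 2 by replacing the number of times each node is sampled by its mean $r$. All our statements on teleportation concern this averaged kernel.

### 2.2 Stationary distribution

The chain is reversible, with stationary distribution $p^*$ proportional to $m_x=w_x(K(\mathcal N_x)+\theta)$. For $f\in\mathbf R^V$ define

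$$\mathcal E_0(f)=\sum_{xy\in E}w_xw_y(f_x-f_y)^2,\qquad X(f)=\sum_{xy\in E}w_xw_y(f_x^2+f_y^2).$$

The Dirichlet form $\mathcal E(f)=\sum_xm_xf_x(f-Mf)_x$ and the squared norm $\|f\|_m^2=\sum_xm_xf_x^2$ are then

$$\mathcal E(f)=\mathcal E_0(f)+\theta\sum_xw_xf_x^2-r\Big(\sum_xw_xf_x\Big)^2,\tag{2.2}$$

$$\|f\|_m^2=X(f)+\sum_xw_x^2f_x^2+\theta\sum_xw_xf_x^2.\tag{2.3}$$

### 2.3 Spectral parameter

Put $\xi_x=d_x$ for the walk and $\xi_x=1$ for the teleportation, and define

$$\nu=\max\Big\{\frac{g^TAg}{g^TDg}:\ g\ne0,\ \sum_x\xi_xg_x=0\Big\}.\tag{2.4}$$

We call $\kappa\in(0,\infty)$ *admissible* if $\nu\cosh\kappa\le1$.

Admissible values exist because $\nu\le1-\lambda/d^*$. For the teleportation this holds since $g^T(D-A)g\ge\lambda g^Tg\ge(\lambda/d^*)g^TDg$ when $\sum_xg_x=0$. For the walk, $\nu$ is the second largest eigenvalue of $D^{-1}A$, which is no larger than the value for teleportation by the Courant–Fischer theorem. On a $d$-regular graph, $\nu=1-\lambda/d$ in both cases.

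## 3 Convergence analysis

We first reduce the rate to an inequality between (2.2) and (2.3). We then prove a weighted Poincaré inequality and apply it with two different weights.

### 3.1 Continuous time dynamics

As in [6], the probability vector evolves by $p'(t)=p(t)(M-I)$. Let $\gamma\in(0,2]$ be the second smallest eigenvalue of $I-M$. By reversibility and the spectral theorem, $\gamma$ is the largest constant such that

$$\Big\|\frac{p(t)}{p^*}-1\Big\|_{p^*}\le e^{-\gamma t}\,\Big\|\frac{p(0)}{p^*}-1\Big\|_{p^*}\tag{3.1}$$

for all $p(0)$ and $t\ge0$, where $\|f\|^2_{p^*}=\sum_xp_x^*f_x^2$. By the Courant–Fischer theorem,

$$\mathcal E(f)\ge c\|f\|_m^2\ \text{ on some hyperplane of }\mathbf R^V\quad\Longrightarrow\quad\gamma\ge c.\tag{3.2}$$

In this notation, with $H=\max u$, the rate given for the walk in [6, Theorem 3.3] is

$$\gamma_0=\frac{\lambda e^{-2H}}{\max_xm_x}\le\lambda e^{-2H}.\tag{3.3}$$

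The rate for teleportation in [6, Theorem 3.5] has $(N-1)/N$ in place of $\lambda$.

### 3.2 Convergence results

For $a>0$ and $s,t\in\mathbf R$, define

$$Q_a(s,t)=\frac{s^2+t^2-2st\cosh a}{\sinh a}=\coth(a)\,(s-t)^2-\tanh(a/2)\,(s^2+t^2).\tag{3.4}$$

**Lemma 3.1** *If $a>0$ and $a+|b|\le\kappa$, then $Q_\kappa(e^{b/2}s,e^{-b/2}t)\le Q_a(s,t)$ for all $s,t\in\mathbf R$.*

*Proof* By symmetry we may assume $b\ge0$. The last expression in (3.4) is nonincreasing in $a$, so we may also assume $a+b=\kappa$. Then

$$\sinh\kappa-e^{\pm b}\sinh a=e^{\mp a}\sinh b,\qquad \sinh\kappa\cosh a-\cosh\kappa\sinh a=\sinh b.$$

Comparing the coefficients of $s^2$, $t^2$ and $st$, we obtain

$$Q_a(s,t)-Q_\kappa(e^{b/2}s,e^{-b/2}t)=\frac{\sinh b}{\sinh a\,\sinh\kappa}\big(e^{-a/2}s-e^{a/2}t\big)^2\ge0.\qquad\square$$

**Lemma 3.2** *Let $\kappa$ be admissible. Suppose that the numbers $v_x>0$ and $a_{xy}>0$ satisfy $a_{xy}+|\log(v_x/v_y)|\le\kappa$ for every edge $xy$. If $g_x=v_xf_x$ and $\sum_x\xi_xg_x=0$, then*

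$$\sum_{xy\in E}v_xv_y\,Q_{a_{xy}}(f_x,f_y)\ge\frac{g^TDg-\cosh\kappa\;g^TAg}{\sinh\kappa}\ge0.\tag{3.5}$$

*In particular,*

$$\sum_{xy\in E}v_xv_y\tanh(a_{xy}/2)(f_x^2+f_y^2)\le\sum_{xy\in E}v_xv_y\coth(a_{xy})(f_x-f_y)^2.\tag{3.6}$$

*Proof* Apply Lemma 3.1 with $e^b=v_x/v_y$ and multiply by $v_xv_y$. This gives $Q_\kappa(g_x,g_y)\le v_xv_yQ_{a_{xy}}(f_x,f_y)$. Summing over edges yields the first inequality in (3.5), and the second is admissibility. Then (3.6) follows from (3.4). □

Taking $v=w$ gives a rate that does not involve the height.

**Theorem 3.3** *Let $\kappa$ be admissible, and let the potential have slope at most $\ell$, where $0\le\ell<\kappa$. Then for every $n\ge0$ the rate in (3.1) satisfies*

$$\gamma\ge\min_{x\in V}\frac{d_x(\cosh(\kappa-\ell)-1)+\theta\cosh\kappa}{d_x\cosh(\kappa-\ell)+(1+\theta)\cosh\kappa}\ge\frac{\cosh(\kappa-\ell)-1}{\cosh(\kappa-\ell)+d_*^{-1}\cosh\kappa}.\tag{3.7}$$

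*Proof* Put $a=\kappa-\ell$ and $g_x=w_xf_x$, and assume $\sum_x\xi_xg_x=0$. Write $X=X(f)$, $T=g^TDg$, $Z=g^TAg$ and $Y=T-Z\cosh\kappa\ge0$. With $v=w$ and $a_{xy}=a$, inequality (3.5) reads

$$X-Z\cosh a\ge\frac{\sinh a}{\sinh\kappa}\,Y.$$

Multiplying by $\cosh\kappa$ and substituting $Z\cosh\kappa=T-Y$, we get

$$X\cosh\kappa\ge T\cosh a-\frac{\sinh\ell}{\sinh\kappa}\,Y\ge T\cosh a-Y.$$

Denote the minimum in (3.7) by $1-\tau$, so that

$$\tau=\max_x\frac{d_x+\cosh\kappa}{d_x\cosh a+(1+\theta)\cosh\kappa}\in(0,1).$$

It follows that

$$(\tau X-Z)\cosh\kappa\ge(\tau\cosh a-1)T+(1-\tau)Y\ge(\tau\cosh a-1)T.$$

The last term of (2.2) vanishes, because either $r=0$ or $\sum_xg_x=0$. Moreover, $\mathcal E_0(f)=X-Z$ and $w_xf_x^2\ge g_x^2$. Therefore

$$\begin{aligned}\mathcal E(f)-(1-\tau)\|f\|_m^2&=\tau X-Z+\tau\theta\sum_xw_xf_x^2-(1-\tau)\sum_xg_x^2\\&\ge\sum_x\Big(\frac{(\tau\cosh a-1)d_x}{\cosh\kappa}+\tau(1+\theta)-1\Big)g_x^2\ge0,\end{aligned}$$

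by the definition of $\tau$. Now (3.2) gives the first bound. The second holds because the quotient is increasing in $\theta$, and is increasing in $d_x$ when $\theta=0$. □

*Remark 3.4* For constant potential on a $d$-regular graph with $\lambda<d$, take $\ell=0$ and $\cosh\kappa=1/\nu$. Then $\theta=n$, and the first bound in (3.7) equals $(\lambda+n)/(d+1+n)$, which is the exact value of $\gamma$.

If $\ell\ge\kappa$, the choice $v=w$ is no longer allowed. We use instead a weight whose slope is slightly below $\kappa$. The deficit is concentrated near the lowest and highest potential values, so that its accumulated effect stays bounded. For $0<\ell\le H<\infty$, define

$$h=\frac H\ell,\qquad\delta=(\ell-\kappa)_+,\qquad\varepsilon=\min\Big\{1,\ \kappa,\ |\ell-\kappa|+\frac1h\Big\},\qquad\Phi=\varepsilon^2e^{-2\delta h}.\tag{3.8}$$

Note that $\delta h=(1-\kappa/\ell)_+H$.

**Theorem 3.5** *Let $\kappa$ be admissible, and let the potential have slope at most $\ell$ and height at most $H$, where $0<\ell\le H<\infty$. Then for every $n\ge0$ the rate in (3.1) satisfies*

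$$\gamma\ge\max\Big\{\frac{\Phi}{150\,(1+3e^\kappa/d_*)},\ \frac{ne^{-H}}{ne^{-H}+d^*+1}\Big\}.\tag{3.9}$$

*Proof* We begin with the weight. Put $\zeta=\min\{\varepsilon,\delta\}$, and for $0\le s\le h$ define

$$\eta(s)=\frac\varepsilon3e^{-\zeta\min\{s,h-s\}},\qquad F(s)=\int_0^s\min\{\ell,\kappa-\eta(t)\}\,dt,\qquad\rho(s)=(\ell-\delta)s-F(s).$$

We claim that $0\le\rho\le1$. We have $\rho(0)=0$ and $\rho'=(\ell-\kappa+\eta)_+-\delta$. If $\ell\le\kappa$, then $\eta\le\kappa-\ell+1/h$, so $0\le\rho'\le1/h$. If $\ell>\kappa$, then $\rho'=\eta$ and $\varepsilon\le\zeta+1/h$, so

$$\int_0^h\eta(s)\,ds\le\frac13\Big(\zeta+\frac1h\Big)\min\Big\{\frac2\zeta,h\Big\}\le1.$$

This proves the claim. With $s_x=u_x/\ell\in[0,h]$ and $v_x=e^{-F(s_x)}$, we thus have

$$e^{\delta s_x}w_x\le v_x\le e^{\delta s_x+1}w_x.\tag{3.10}$$

Label each edge $xy$ so that $s_x\le s_y\le s_x+1$, and let $a_{xy}\in(0,1/3]$ be the minimum of $\eta$ on $[s_x,s_y]$. On this interval $0\le F'\le\kappa-a_{xy}$. Hence $0\le\log(v_x/v_y)\le\kappa-a_{xy}$, and Lemma 3.2 applies. The definition of $\eta$ gives

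$$a_{xy}\ge\frac\varepsilon3e^{-\zeta s_y},\qquad a_{xy}\ge\frac\varepsilon3e^{-\zeta(h-s_x)}.$$

We combine these bounds with (3.10), $\zeta\le\min\{1,\delta\}$, $v_y\ge e^{-\kappa}v_x$ and $w_x\ge w_y$, and obtain

$$a_{xy}v_xv_y\ge\frac\varepsilon3e^{-\zeta s_y+\delta(s_x+s_y)}w_xw_y\ge\frac\varepsilon3w_xw_y,\tag{3.11}$$

$$a_{xy}v_xv_y\ge\frac\varepsilon3e^{-\kappa-\zeta(s_x+1)+2\delta s_x}w_x^2\ge\frac{\varepsilon e^{-\kappa}}9\max\{w_x^2,w_y^2\},\tag{3.12}$$

$$\frac{v_xv_y}{a_{xy}}\le\frac3\varepsilon e^{\zeta(h-s_x)+\delta(s_x+s_y)+2}w_xw_y\le\frac3\varepsilon e^{2\delta h+2}w_xw_y.\tag{3.13}$$

Now let $\sum_x\xi_xv_xf_x=0$, and put $W=\sum_{xy\in E}a_{xy}v_xv_y(f_x^2+f_y^2)$. By concavity, $\tanh(a/2)\ge0.49a$ and $\tanh a\ge0.96a$ for $0<a\le1/3$. So (3.6) and (3.13) yield

$$W\le\frac{3e^2}{0.49\cdot0.96}\,\frac{e^{2\delta h}}\varepsilon\,\mathcal E_0(f)\le\frac{50e^{2\delta h}}\varepsilon\,\mathcal E_0(f).$$

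Let $c$ be the first entry of the maximum in (3.9). Since each node lies on at least $d_*$ edges, (3.11) and (3.12) give

$$X(f)+\sum_xw_x^2f_x^2\le\frac3\varepsilon\Big(1+\frac{3e^\kappa}{d_*}\Big)W\le\frac1c\,\mathcal E_0(f).\tag{3.14}$$

For the walk this proves $\gamma\ge c$.

For the teleportation we have $\sum_xv_xf_x=0$. Put $\Omega=e^{\delta h+1}$. By (3.10), $0\le w_x-v_x/\Omega\le(1-1/\Omega)w_x$. The Cauchy–Schwarz inequality then gives

$$r\Big(\sum_xw_xf_x\Big)^2=r\Big(\sum_x(w_x-v_x/\Omega)f_x\Big)^2\le\Big(1-\frac1\Omega\Big)\theta\sum_xw_xf_x^2.$$

Since $1/\Omega\ge c$, we get $\mathcal E(f)-\mathcal E_0(f)\ge c\,\theta\sum_xw_xf_x^2$. Together with (3.14), this gives $\mathcal E(f)\ge c\|f\|_m^2$, and again $\gamma\ge c$.

Finally, on the hyperplane $\sum_xw_xf_x=0$ we have

$$\mathcal E(f)\ge\theta\sum_xw_xf_x^2,\qquad\|f\|_m^2\le(\theta+d^*+1)\sum_xw_xf_x^2.$$

Since $\theta\ge ne^{-H}$, the second entry of (3.9) is also a lower bound for $\gamma$. □

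The second entry of (3.9) is the familiar effect of a rank-one jump term, as for PageRank [9]. Table 1 summarizes the bounds.

**Table 1** Order of the guaranteed rate as $H\to\infty$, for fixed $\ell$, $\kappa$, $n$ and bounded degrees

| Slope | Rates in [6] | Walk, (3.9) | Teleportation, (3.9) |
|---|---|---|---|
| $\ell<\kappa$ | $e^{-2H}$ | $1$ | $1$ |
| $\ell=\kappa$ | $e^{-2H}$ | $H^{-2}$ | $H^{-2}$ |
| $\kappa<\ell\le2\kappa$ | $e^{-2H}$ | $e^{-2(1-\kappa/\ell)H}$ | $e^{-2(1-\kappa/\ell)H}$ |
| $\ell>2\kappa$ | $e^{-2H}$ | $e^{-2(1-\kappa/\ell)H}$ | $e^{-H}$ |

*Remark 3.6* The comparison with (3.3) can be made for every $H$. Suppose $\nu>0$, take $\cosh\kappa=1/\nu$, and put $z=h\min\{\kappa,\ell\}$. Then $\delta h=H-z$, $\varepsilon\ge\min\{1,\kappa\}/(1+z)$, and $\lambda\le d^*(1-\nu)\le d^*\min\{1,\kappa\}^2$. Hence

$$\Phi\ge\frac{e^{2z}}{(1+z)^2}\,\frac{\gamma_0}{d^*}.$$

Thus (3.3) can exceed (3.9) by at most the factor $150d^*(1+3e^\kappa/d_*)$, while the gain of (3.9) grows exponentially in $z$.

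## 4 Critical temperature

Theorem 3.3 gives a sufficient condition for a uniform rate in terms of one eigenvalue. We now give a necessary and sufficient condition for the walk. In this section $n=0$, and $\mathcal G$ is a family of bounded degree expanders. That is, all degrees are at most $\Delta$ and $\inf_{G\in\mathcal G}\lambda>0$.

Let $B_k(S)$ be the set of nodes within distance $k$ of $S$. Define the *growth exponent* $\omega$ of $\mathcal G$ as the supremum of those $\alpha\ge0$ for which there is $c>0$ with

$$|B_k(S)|\ge c\min\{e^{\alpha k}|S|,\,N\}\qquad\text{for all }G\in\mathcal G,\ S\subset V,\ k\ge0.\tag{4.1}$$

Conditions of this type, at the growth rate of the regular tree, appear in the theory of long-range expansion [2, 3]. Growth is related to the spectrum of infinite graphs in [8], and to the critical bias for recurrence on Cayley graphs in [14]. The ideas of passing to $k$-step neighborhoods and grouping nodes by weight, which we use for sufficiency, also appear in [16].

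**Theorem 4.1** *Let $\mathcal G$ be a family of bounded degree expanders and $\ell\ge0$. The rate $\gamma$ of the walk is bounded away from zero, over all $G\in\mathcal G$ and all potentials of slope at most $\ell$, if and only if $2\ell<\omega$.*

*Proof* Put $\mu(U)=\sum_{x\in U}w_x^2$ and $\partial U=B_1(U)\setminus U$. Let $C(U)$ be the sum of $w_xw_y$ over the edges between $U$ and $U^c$. Cheeger's inequality [13, Chapter 13] states that $\Psi^2/2\le\gamma\le2\Psi$, where $\Psi$ is the minimum of $C(U)/\min\{m(U),m(U^c)\}$ over nonempty proper subsets $U$. We have

$$w_x^2\le m_x\le(1+\Delta e^\ell)w_x^2,\qquad e^{-\ell}\mu(\partial U)\le C(U)\le\Delta e^\ell\mu(\partial U).\tag{4.2}$$

So a uniform rate is equivalent to the existence of $c_0\in(0,1]$ such that, for all the graphs and potentials in question,

$$\mu(\partial U)\ge c_0\min\{\mu(U),\mu(U^c)\}\qquad\text{for all }U\subset V.\tag{4.3}$$

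Suppose first that $2\ell<\omega$. Choose $\alpha>2\ell$ and $c$ satisfying (4.1), and fix $k$ with $ce^{(\alpha-2\ell)k}\ge4$. At least $\lambda|S||S^c|/N$ edges leave a set $S$, so $|B_1(S)|\ge(1+\lambda/(4\Delta))|S|$ when $|S|\le3N/4$. Hence there is $k'\ge k$, independent of $G$, such that $|B_{k'}(S)|\ge3N/4$ whenever $|S|>e^{-\alpha k}N$.

By (4.2) and $C(U)=C(U^c)$, it suffices to prove (4.3) for $|U|\le N/2$. Let $S_t=\{x\in U:w_x^2>t\}$ and write

$$\mu(U)=\int_0^\infty|S_t|\,dt=I_1+I_2,$$

where $I_1$ is the integral over those $t$ with $|S_t|\le e^{-\alpha k}N$. Every $y\in B_i(S_t)$ satisfies $w_y^2>e^{-2\ell i}t$. Therefore

$$\mu(B_k(U))\ge e^{-2\ell k}\int_0^\infty|B_k(S_t)|\,dt\ge4I_1.$$

For the remaining values of $t$ we have $|B_{k'}(S_t)\setminus U|\ge N/4\ge|S_t|/2$. In the same way,

$$\mu(B_{k'}(U)\setminus U)\ge e^{-2\ell k'}\int_0^\infty|B_{k'}(S_t)\setminus U|\,dt\ge\tfrac12e^{-2\ell k'}I_2.$$

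One of $I_1,I_2$ is at least $\mu(U)/2$, and in either case $\mu(B_{k'}(U)\setminus U)\ge\frac14e^{-2\ell k'}\mu(U)$. Each node of $B_{k'}(U)\setminus U$ is within distance $k'$ of $\partial U$, so

$$\mu(B_{k'}(U)\setminus U)\le(\Delta+1)^{k'}e^{2\ell k'}\mu(\partial U).$$

This proves (4.3).

Conversely, assume (4.3). Given $S\neq\emptyset$ and $k\ge1$, take $u_x=\ell\min\{\operatorname{dist}(x,S),k\}$ and $U_i=B_i(S)$. Note that $w^2=e^{-2\ell k}$ on $U_{k-1}^c$.

If $\mu(U_{k-1})\le\mu(U_{k-1}^c)$, then $\mu(\partial U_i)\ge c_0\mu(U_i)$ for all $i\le k-1$. Hence $\mu(\partial U_{k-1})\ge c_0(1+c_0)^{k-1}|S|$, and

$$|B_k(S)|\ge\tfrac12c_0(1+c_0)^ke^{2\ell k}|S|.$$

Otherwise (4.3) gives $|\partial U_{k-1}|\ge c_0|U_{k-1}^c|$, so $|B_k(S)|\ge c_0N$. Thus (4.1) holds with $c=c_0/2$ and $\alpha=2\ell+\log(1+c_0)$, and $\omega>2\ell$. □

In terms of temperature, the potentials with $|\phi(x)-\phi(y)|\le1$ on all edges admit a uniform rate exactly when $\beta>2/\omega$.

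These results carry over to the setting of [16]. Call positive edge weights $(c_e)$ *$\sigma$-Lipschitz* if $c_e\le\sigma c_{e'}$ whenever $e$ and $e'$ share a node. Let $\gamma_c$ be the spectral gap of the walk that moves from $x$ to an adjacent node $y$ with probability proportional to $c_{xy}$.

**Corollary 4.2** *(i) If $\kappa$ is admissible for the walk on a connected graph $G$ and $1\le\sigma<e^{2\kappa}$, then all $\sigma$-Lipschitz weights satisfy*

$$\gamma_c\ge\frac1\sigma\Big(1-\frac1{\cosh(\kappa-\frac12\log\sigma)}\Big).\tag{4.4}$$

*(ii) For a family of bounded degree expanders and $\sigma\ge1$, the gap $\gamma_c$ is bounded away from zero over all graphs in the family and all $\sigma$-Lipschitz weights if and only if $\sigma<e^\omega$.*

*Proof* Scale the weights so that the largest is 1, and put $w_x^2=\max_{e\ni x}c_e$. For each edge $xy$, both $w_x^2$ and $w_y^2$ lie in $[c_{xy},\sigma c_{xy}]$. So $u=-\log w$ has slope at most $\ell=\frac12\log\sigma$, and $w_xw_y/\sigma\le c_{xy}\le w_xw_y$. With $a=\kappa-\ell$, inequality (3.6) gives, on a hyperplane,

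$$\sigma\sum_{xy\in E}c_{xy}(f_x-f_y)^2\ge\mathcal E_0(f)\ge\tanh(a)\tanh(a/2)X(f)\ge\Big(1-\frac1{\cosh a}\Big)\sum_{xy\in E}c_{xy}(f_x^2+f_y^2).$$

The Courant–Fischer theorem gives (i).

For (ii), note that $X(f)\le\|f\|_m^2\le(1+e^\ell)X(f)$. So $\gamma_c$ and the rate $\gamma$ for $u$ agree up to factors depending only on $\sigma$. Conversely, any potential of slope at most $\ell$ gives the $\sigma$-Lipschitz weights $c_{xy}=w_xw_y$, for which the same comparison holds. Now apply Theorem 4.1. □

*Remark 4.3* Suppose $g=1-\nu<1$ and take $\cosh\kappa=1/\nu$. Then $\kappa\ge\sqrt{2g}$, so (4.4) applies to all $\sigma<e^{2\sqrt{2g}}$. The function $1/\cosh$ is $\frac12$-Lipschitz. Hence in the range $\sigma\le1+g/32$ of [16, Theorem 1.1], the bound (4.4) is at least $0.96g$, in place of $10^{-8}d^{-16/g}$.

*Remark 4.4* By Theorems 3.3 and 4.1, $\omega\ge2\kappa$ whenever $\kappa$ is admissible for all graphs in $\mathcal G$. If $N$ is unbounded and $\Delta\ge3$, taking $|S|=1$ in (4.1) gives $\omega\le\log(\Delta-1)$. For connected $d$-regular Ramanujan graphs, $\nu\le2\sqrt{d-1}/d$, so $\kappa=\frac12\log(d-1)$ is admissible. An infinite family of them with $d\ge3$ therefore has $e^\omega=d-1$.

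## 5 Sharpness of the rates

### 5.1 Graph setting

Fix $d\ge3$, and put $q=d-1$ and $\kappa=\frac12\log q$, so that $\cosh\kappa=d/(2\sqrt q)$. Let $(G_j)$ be a sequence of connected $d$-regular graphs with the following properties:

(a) The second largest adjacency eigenvalue of $G_j$ is at most $2\sqrt q+o(1)$.

(b) For each radius, all $G_j$ with $j$ large contain two disjoint balls of that radius, each inducing a tree.

Such sequences exist for every $d\ge3$. Indeed, for each fixed $t>0$, a uniformly random $d$-regular graph has second eigenvalue at most $2\sqrt q+t$ with probability tending to one [7]. It also satisfies (b) with probability tending to one, because the expected number of cycles of each fixed length is bounded.

Let $\Gamma_j(\ell,H,n)$ be the infimum of $\gamma$ on $G_j$, with $n$ teleportation nodes, over all potentials of slope at most $\ell$ and height at most $H$. We use the notation (3.8), and put

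$$\Lambda=e^\ell+qe^{-\ell}=2\sqrt q\cosh(\kappa-\ell).$$

### 5.2 Worst case potentials

We test the bounds on a potential with two distant wells, as in [16, Proposition 1.2]. One of the test functions is adapted from proofs of the Alon–Boppana bound, see [15].

**Theorem 5.1** *Let $(G_j)$ satisfy (a) and (b).*

*(i) For $0<\ell\le\kappa$ and unrestricted height,*

$$\lim_{j\to\infty}\Gamma_j(\ell,\infty,0)=\frac{\Lambda-2\sqrt q}{\Lambda+1}.$$

*(ii) There are $c,C>0$, depending only on $d$, such that for all $0<\ell\le H<\infty$,*

$$c\,\Phi\le\liminf_{j\to\infty}\Gamma_j(\ell,H,0)\le\limsup_{j\to\infty}\Gamma_j(\ell,H,0)\le C\,\Phi.$$

*(iii) Fix $\ell>0$ and $n\ge1$, and let $\Gamma(H)$ be the lower or the upper limit of $\Gamma_j(\ell,H,n)$ as $j\to\infty$. Then*

$$\lim_{H\to\infty}\frac{-\log\Gamma(H)}{H}=\min\{1,\ 2(1-\kappa/\ell)_+\}.$$

*Proof* Every $\kappa'\in(0,\kappa)$ is admissible for large $j$. Letting $\kappa'\uparrow\kappa$ in Theorems 3.3 and 3.5 gives all the required lower bounds on the rate. In particular, the last expression in (3.7) tends to $(\Lambda-2\sqrt q)/(\Lambda+1)$, and the lower bound in (i) is trivial for $\ell=\kappa$.

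For the upper bounds, fix a finite $H\ge\ell$ and put $J=\lceil h\rceil$. Take two disjoint tree balls of radius $J+1$, with centers $o_1,o_2$, and set

$$u_x=\min\{\ell\operatorname{dist}(x,\{o_1,o_2\}),\,H\}.$$

Level $k$ of either ball has $b_k$ nodes, where $b_0=1$ and $b_k=dq^{k-1}$ for $k\ge1$. These nodes have weight $w_k=e^{-\min\{\ell k,H\}}$. For $k\le J$, there are $dq^k$ edges between levels $k$ and $k+1$.

Given $f_0,\dots,f_J$, not all zero, put $f_{J+1}=0$. Let $f$ equal $f_k$ on level $k$ of the first ball, $-f_k$ on level $k$ of the second, and zero elsewhere. By symmetry, $\sum_xm_xf_x=\sum_xw_xf_x=0$. Since $w_{k+1}\le w_k$ and $m_x\ge w_x^2$, we obtain

$$\gamma\le\frac{\mathcal E(f)}{\|f\|_m^2}\le\frac{\sum_{k=0}^Jdq^kw_k^2(f_k-f_{k+1})^2+\theta\sum_{k=0}^Jb_kw_kf_k^2}{\sum_{k=0}^Jb_kw_k^2f_k^2}.\tag{5.1}$$

We make three choices of $f$.

First let $n=0$, $h\ge2$ and $R=\lfloor h\rfloor$. Choose $w_kf_k=q^{-k/2}\sin(\pi k/R)$ for $k\le R$, and $f_k=0$ for $k>R$. The function $g=wf$ is supported on levels $1,\dots,R-1$. At these nodes $Aw=\Lambda w$ and $Ag=2\sqrt q\cos(\pi/R)\,g$. Hence $X(f)=\Lambda g^Tg$ and $\mathcal E_0(f)=(\Lambda-2\sqrt q\cos(\pi/R))g^Tg$. The first inequality in (5.1) gives

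$$\gamma\le\frac{\Lambda-2\sqrt q\cos(\pi/R)}{\Lambda+1}.\tag{5.2}$$

Since $H$ can be arbitrarily large, this proves (i).

Suppose next that $\ell-\kappa\le1/h$. The right side of (5.2) is at most $\cosh(\kappa-\ell)-\cos(\pi/R)$, so $\gamma\le C_d(|\ell-\kappa|+1/h)^2$ for a constant $C_d$. For $h<2$ the same bound follows from $\gamma\le2$. In this range $e^{-2\delta h}\ge e^{-2}$. Also $|\ell-\kappa|+1/h\le\kappa+2$, so this quantity is at most $\varepsilon$ times a constant depending on $d$. This proves (ii) when $\ell-\kappa\le1/h$.

Second, let $n=0$ and $\delta>1/h$. Put $L=\lceil1/\delta\rceil\le J$ and $f_k=\min\{1,(J+1-k)/L\}$. We have $\delta(L-1)<1$, and

$$q^kw_k^2=e^{-2\delta k}\quad(k<J),\qquad q^Jw_J^2\le qe^{-2\delta h}.$$

The differences $f_k-f_{k+1}$ equal $1/L$ for $J+1-L\le k\le J$ and vanish otherwise. For these $k$ we have $q^kw_k^2\le qe^{2-2\delta h}$. So the numerator in (5.1) is at most $dqe^{2-2\delta h}/L$.

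For $0\le k\le L-1$ we have $b_kw_k^2\ge e^{-2}$ and $f_k\ge(L-k)/L$. So the denominator is at least $e^{-2}L/3$, and

$$\gamma\le3e^4dq\,L^{-2}e^{-2\delta h}.$$

Since $\kappa>1/3$, we have $1/L\le\min\{1,\delta\}\le3\varepsilon$. This completes (ii).

Third, let $n\ge1$. If $\delta=0$, the bound $\gamma\le2$ suffices for (iii). If $\delta>0$, take $f_k=1$ for all $k\le J$. Outside the two balls $w=e^{-H}$, and $N\to\infty$ by (b), so $\theta\to ne^{-H}$ as $j\to\infty$. For $k\le J$,

$$b_kw_k\le d\max\{1,e^{(2\kappa-\ell)h}\}=de^H\max\{e^{-H},e^{-2\delta h}\}.$$

The denominator in (5.1) is at least 1. Therefore

$$\limsup_{j\to\infty}\Gamma_j(\ell,H,n)\le d\big(q+n(J+1)\big)\max\{e^{-H},e^{-2\delta h}\}.$$

Since $J\le H/\ell+1$, taking logarithms proves (iii). □

Thus these graphs have two thresholds. The uniform rate of the walk is lost at $\ell=\kappa$, whereas a fixed number of teleportation nodes improves the worst case exponent only for $\ell>2\kappa$.

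## 6 Concluding remarks

We derived convergence rates for the potential induced random walk and its averaged teleportation kernel in terms of the slope and height of the potential. They reduce the exponent $2H$ of [6] to $2(1-\kappa/\ell)_+H$, and to at most $H$ with teleportation. On the regular graphs of Sect. 5, the rate for the walk is optimal in the worst case up to factors depending on the degree. For every family of bounded degree expanders, the critical temperature of the walk is determined by the growth exponent of neighborhoods.

The lower bounds hold on all connected graphs, but the gain is limited when $\kappa h$ is small, as can happen on lattices. We have not analyzed the sampled version of teleportation described in Remark 2.1, and it would be interesting to know whether it has the same two thresholds.

## References

1. Aida, S., Shigekawa, I.: Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. J. Funct. Anal. **126**, 448–475 (1994)
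2. Altschuler, D.J.: Long-range expanders: construction and cutoff (2026). arXiv:2609.14945
3. Altschuler, D.J., Dodos, P., Tikhomirov, K., Tyros, K.: A combinatorial approach to nonlinear spectral gaps. Preprint (2024)
4. Cattiaux, P., Guillin, A.: Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems (2021). arXiv:2101.11257
5. Chang, H., Zhou, Q.: Dimension-free relaxation times of informed MCMC samplers on discrete spaces (2024). arXiv:2404.03867
6. Chow, S.-N., Ye, X., Zhou, H.: Potential induced random teleportation on finite graphs. Comput. Optim. Appl. **61**, 689–711 (2015)
7. Friedman, J.: A proof of Alon's second eigenvalue conjecture and related problems. Mem. Am. Math. Soc. **195**(910) (2008)
8. Fujiwara, K.: Growth and the spectrum of the Laplacian of an infinite graph. Tohoku Math. J. **48**, 293–302 (1996)
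9. Haveliwala, T., Kamvar, S.: The second eigenvalue of the Google matrix. Technical report, Stanford University (2003)
10. Holley, R., Stroock, D.: Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys. **46**, 1159–1194 (1987)
11. Holley, R., Stroock, D.: Simulated annealing via Sobolev inequalities. Commun. Math. Phys. **115**, 553–569 (1988)
12. Keller, M., Pogorzelski, F.: Agmon estimates for Schrödinger operators on graphs (2021). arXiv:2104.04737
13. Levin, D.A., Peres, Y.: Markov Chains and Mixing Times, 2nd edn. American Mathematical Society, Providence (2017)
14. Lyons, R.: Random walks and the growth of groups. C. R. Acad. Sci. Paris Sér. I **320**, 1361–1366 (1995)
15. Nilli, A.: Tight estimates for eigenvalues of regular graphs. Electron. J. Comb. **11**, N9 (2004)
16. Olesker-Taylor, S., Sauerwald, T., Sylvester, J.: Time-biased random walks and robustness of expanders (2024). arXiv:2412.13109
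17. Zanella, G.: Informed proposals for local MCMC in discrete spaces. J. Am. Stat. Assoc. **115**, 852–865 (2020)
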